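# Variation-Penalized Policy Optimization Attains the Optimal Rate under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization converges linearly when its critic is accurate wherever the iterates go. When the critic is accurate only where one comparator policy goes, the standard rate after $K$ critic calls is $1/\sqrt K$, and it has been unclear how much of this slowdown is necessary. We determine the minimax rate. With effective horizon $H$, action set $\mathcal A$, and critic error $\delta>0$, it is $\min\{1,\,H\log|\mathcal A|/K+H\delta\}$ up to absolute constants. The upper bound is attained by a single-loop optimistic mirror descent method that penalizes changes in the critic. The lower bound holds for every randomized algorithm that evaluates and returns stationary policies. Linear convergence remains impossible when the comparator is optimal. If the critic estimates only advantages, the optimal horizon dependence of the first term rises to $H^{3/2}$, up to logarithmic factors.

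## 1 Introduction

Most policy optimization methods alternate between fitting a critic to the current policy and improving that policy. A fitted critic is accurate on average under some data distribution and may be wrong elsewhere. Convergence guarantees therefore depend on which policies the data cover, and they come in two kinds.

Guarantees of the first kind give linear convergence. They require either uniform accuracy (Xiao, 2022; Lan, 2023; Johnson et al., 2023) or coverage of the policies that the algorithm may produce (Munos, 2003; Yuan et al., 2023; Alfano et al., 2023). Guarantees of the second kind control the error only under the distribution of a single comparator, but need order $1/\epsilon^2$ iterations to reach accuracy $\epsilon$ (Liu et al., 2019; Agarwal et al., 2021). Scherrer (2014) identified this tension for approximate policy iteration: in the schemes he compared, the weakest coverage requirement costs either exponentially more iterations or nonstationary policies. To our knowledge, it has remained open whether such a cost is unavoidable.

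The problem consists of three questions. (i) Can the $1/\sqrt K$ rate be improved when only the comparator is covered? (ii) What is the best rate for any algorithm, and can it be linear? (iii) Does it matter whether the critic estimates action values or only advantages? The usual proofs of fast rates do not answer these questions because they rely on approximately monotone improvement. Here the critic can steer the policy arbitrarily at uncovered states, which changes the true action values at covered states.

**Contribution.** We answer all three questions. Suppose that values lie in $[0,1]$, that $\epsilon$ is below an absolute constant, and that the critic error is positive and at most a small multiple of $\epsilon/H$. The number of critic calls needed is as follows.

| Critic | Previous upper bound | This paper |
|---|---|---|
| Action values | $O(H^2\log\lvert\mathcal A\rvert/\epsilon^2)$ | $\Theta(H\log\lvert\mathcal A\rvert/\epsilon)$ |
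| Advantages | $O(H^2\log\lvert\mathcal A\rvert/\epsilon^2)$ | $\widetilde\Theta(H^{3/2}/\epsilon)$ |

For question (i), we apply one concave function to the entire sequence of values produced by the algorithm. The function is their sum minus a multiple of their squared variation. Concavity lets it pass through the Bellman equation, and we show that an optimistic update has regret $O(\log|\mathcal A|)$ with respect to it. For question (ii), we construct problems in which each gain at covered states is canceled by a loss at indistinguishable uncovered states, until many hidden bits have been found one at a time. For question (iii), we show that removing the level of the action values allows each state to hide nearly $H$ such bits, and we give an algorithm that matches the resulting bound up to logarithmic factors.

**More Related Work.** Running mirror descent at each state and averaging under the comparator's distribution goes back to Even-Dar et al. (2009). Liu et al. (2019) formulate this as one-point monotonicity and propagate critic errors through it, and Agarwal et al. (2021) treat arbitrary comparators. We use the same averaging. For exact critics, Agarwal et al. (2021) prove an $O(H/K)$ rate through monotone improvement. Optimism and momentum in policy optimization are studied by Hao et al. (2021) and Chelu and Precup (2024). Nanda and Chen (2026) review the coverage conditions in recent linear rates. The lower bound of Johnson et al. (2023) decays geometrically and concerns a specific family of updates.

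At a single state, our update has the form proposed by Steinhardt and Liang (2014), which builds on optimistic mirror descent (Rakhlin and Sridharan, 2013). Negative second-order regret terms for such updates appear in Chen et al. (2021). We need a different inequality, which subtracts the variation of the learner's own payoff with exactly the coefficient charged to the comparator.

Our lower bounds use sequential revelation, as in Nemirovski and Yudin (1983) and Carmon et al. (2020). They hide latent states among many copies, as in Foster et al. (2022) and Jia et al. (2024).

## 2 Background

**Markov Decision Process.** Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite Markov decision process (MDP) with rewards in $[0,1]$ and initial distribution $\rho$. We assume $|\mathcal A|\ge2$ and $\gamma\in[1/2,1)$, and write $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. Values are normalized to $[0,1]$, so that
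$$Q^\pi(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}V^\pi(s'),\qquad V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle .$$
The objective is $J(\pi)=\mathbb E_\rho V^\pi$.

Fix a comparator $\pi^*$, not necessarily optimal, with state transition matrix $P^*$. Its occupancy $\nu^*=(1-\gamma)\sum_{t\ge0}\gamma^t\rho (P^*)^t$ satisfies
$$\nu^*=(1-\gamma)\rho+\gamma\nu^*P^*.\tag{2.1}$$

**Critics.** A critic receives a policy $\pi$ and returns a function $\widehat Q:\mathcal S\times\mathcal A\to[0,1]$, which may depend on earlier calls. It is a *$\delta$-accurate value critic* if every answer satisfies
$$\mathbb E_{s\sim\nu^*}\|\widehat Q(s,\cdot)-Q^\pi(s,\cdot)\|_\infty\le\delta.\tag{2.2}$$
For example, (2.2) holds if the same error is at most $\delta/C$ under a data distribution $\mu$ with $\nu^*\le C\mu$. This condition is single-policy coverage.

The critic is a *$\delta$-accurate advantage critic* if (2.2) holds after some function of $s$ is added to $\widehat Q$. This is all that natural policy gradient and policy mirror descent use, since their updates ignore state-dependent baselines.

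**Minimax Error.** An algorithm knows $\mathcal S,\mathcal A,r,\gamma,\rho,K,\delta$, but neither $\mathcal P$ nor $\pi^*$. It makes $K\ge1$ adaptive critic calls and returns a policy $\widehat\pi$. It may randomize and use unlimited computation. For fixed $\mathcal A$ and $\gamma$, define
$$\mathfrak R_{\rm val}(K,\delta)=\inf_{\text{algorithms}}\ \sup\ \mathbb E[J(\pi^*)-J(\widehat\pi)].$$
The supremum ranges over finite MDPs of any size, initial distributions, comparators, and $\delta$-accurate value critics. We define $\mathfrak R_{\rm adv}$ in the same way with advantage critics. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 3 Variation-Penalized Policy Optimization

The algorithm changes the usual softmax update in two ways. It counts the latest critic twice, as a prediction of the next one. It also penalizes each action by the squared change in its estimated value.

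**Algorithm 1.** Set $\eta=1/100$, $\lambda=1/32$, $f_1=0$, and $\widehat Q_0=0$. For $k=1,\dots,K$:

1. Set $\pi_k(a|s)\propto\exp\{\eta(f_k(s,a)+\widehat Q_{k-1}(s,a))\}$.
2. Call the critic on $\pi_k$ to obtain $\widehat Q_k$.
3. Set $f_{k+1}=f_k+\widehat Q_k-\lambda(\widehat Q_k-\widehat Q_{k-1})^2$, entrywise.

Return one of $\pi_1,\dots,\pi_K$ uniformly at random.

The parameters do not depend on $H$, $K$, $\delta$, or the comparator. Unlike the usual update, Step 3 is sensitive to state-dependent baselines. Theorem 4.4 shows that the information in these baselines is needed.

## 4 Main Results

### 4.1 Convergence of Algorithm 1

**Theorem 4.1 (Rate of Convergence).** For any critic answers and any comparator $\pi^*$, let $\delta_k$ be the left side of (2.2) at call $k$. Then
$$J(\pi^*)-\frac1K\sum_{k=1}^KJ(\pi_k)\le\frac{101H\log|\mathcal A|}{K}+\frac{9H}{4K}\sum_{k=1}^K\delta_k .$$

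The proof is in Section 5. A single run thus competes with all covered policies at once, each at the accuracy that its own coverage permits.

### 4.2 Optimality

**Theorem 4.2 (Minimax Rate).** For all $K\ge1$ and $\delta\in(0,1]$,
$$\mathfrak R_{\rm val}(K,\delta)\asymp\min\Big\{1,\ \frac{H\log|\mathcal A|}{K}+H\delta\Big\}.$$
The lower bound holds even when $\rho$ is uniform, $\nu^*\le3\rho$, and the critic also satisfies (2.2) with $\rho$ in place of $\nu^*$.

The proof is in Appendix C. Thus a known data distribution with a constant coverage coefficient does not help. When $\rho$ is uniform and $\delta=0$, the critic is exact and policy iteration has error $\gamma^K$. Any positive $\delta$ changes the dimension-free rate to $1/K$.

The comparator in that lower bound need not be optimal. The next result shows that the obstruction persists when it is.

**Theorem 4.3 (Optimal Comparator).** Let $\delta\in(0,1]$ and $H\ge22\log(2/\delta)$. For every algorithm there is an instance with the additional properties in Theorem 4.2, in which $\pi^*$ is optimal and
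$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\gtrsim\min\Big\{1,\ \frac{H}{K\log(2/\delta)}\Big\}.$$

The proof is in Appendix D. Take $\delta=\epsilon^p$ for any fixed $p>1$, and $H=22\log(2/\delta)$. Then $H\delta=o(\epsilon)$, yet $\Omega(1/\epsilon)$ calls are necessary. Hence no bound polynomial in $H$ and $\log(1/\epsilon)$ is possible.

### 4.3 Advantage Critics

**Theorem 4.4 (Rate for Advantage Critics).** For all $K\ge1$ and $\delta\in(0,1]$,
$$\min\Big\{1,\ \frac{H^{3/2}}{K\sqrt{\log(HK/\delta)}}+H\delta\Big\}\lesssim\mathfrak R_{\rm adv}(K,\delta)\lesssim\frac{H^{3/2}\log|\mathcal A|\,\log(2K)}{K}+H\delta .$$

The proof is in Appendix E. Discarding the levels of the action values therefore costs a factor $\sqrt H$, up to logarithms.

All our lower bounds concern the model of Section 2 and let $|\mathcal S|$ grow with the other parameters. They do not apply to methods that evaluate nonstationary policies (Bagnell et al., 2003; Scherrer, 2014). Nor do they apply to critics that are additionally accurate under each queried policy's own occupancy.

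## 5 Proof Sketch

We reduce Theorem 4.1 to two lemmas, both proved in Appendix A. For $x\in\mathbb R^K$, with the convention $x_0=0$, define
$$\Phi(x)=\sum_{k=1}^K\big[x_k-\lambda(x_k-x_{k-1})^2\big].$$
Collect the true values into vectors $\mathbf Q(s,a)=(Q^{\pi_k}(s,a))_{k\le K}$ and $\mathbf V(s)=(V^{\pi_k}(s))_{k\le K}$. The first lemma extends the performance difference lemma of Kakade and Langford (2002) from linear functions to $\Phi$.

**Lemma 5.1 (Performance Difference for Sequences).** For any policies $\pi_1,\dots,\pi_K$,
$$\sum_{k=1}^K\big(J(\pi^*)-J(\pi_k)\big)\le\lambda+H\,\mathbb E_{s\sim\nu^*,\,a\sim\pi^*(\cdot|s)}\big[\Phi(\mathbf Q(s,a))-\Phi(\mathbf V(s))\big].$$

The second lemma concerns a single state and places no restriction on how the critic changes between calls.

**Lemma 5.2 (Constant Regret).** Let $q_0=0$ and let $q_1,\dots,q_K\in[0,1]^{\mathcal A}$ be arbitrary. Define $f_k$ and $\pi_k$ by Algorithm 1 with $q_k$ in place of $\widehat Q_k(s,\cdot)$, and put $v_k=\langle\pi_k,q_k\rangle$. For every action $a$,
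$$\Phi(q_1(a),\dots,q_K(a))\le\Phi(v_1,\dots,v_K)+100\log|\mathcal A|.$$

Ordinary regret must grow like $\sqrt K$ on some sequences. It grows when the learner mixes actions whose values change in different ways, but this mixing also reduces the variation of the learner's payoff. The lemma shows that the second effect pays for the first.

*Proof of Theorem 4.1.* Let $n_k(s)=\|\widehat Q_k(s,\cdot)-Q^{\pi_k}(s,\cdot)\|_\infty$, and apply Lemma 5.2 with $q_k=\widehat Q_k(s,\cdot)$. Both $|q_k(a)-Q^{\pi_k}(s,a)|$ and $|v_k-V^{\pi_k}(s)|$ are at most $n_k(s)$. On $[0,1]^K$, each partial derivative of $\Phi$ has absolute value at most $1+4\lambda=9/8$. Hence
$$\Phi(\mathbf Q(s,a))-\Phi(\mathbf V(s))\le100\log|\mathcal A|+\frac94\sum_kn_k(s).$$
Substitute this into Lemma 5.1, use $\lambda\le H\log|\mathcal A|$, and divide by $K$. ∎

## A Proofs for Section 5

*Proof of Lemma 5.1.* The function $\Phi$ is concave and satisfies $\Phi(x)\le\sum_kx_k$. For $c\in[0,1]$, it satisfies $\Phi(c\mathbf 1)\ge Kc-\lambda$. The Bellman equations read $\mathbf Q(s,a)=(1-\gamma)r(s,a)\mathbf 1+\gamma\,\mathbb E\,\mathbf V(s')$, so Jensen's inequality gives
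$$\Phi(\mathbf Q(s,a))\ge(1-\gamma)(Kr(s,a)-\lambda)+\gamma\,\mathbb E\,\Phi(\mathbf V(s')).$$
Average over $s\sim\nu^*$ and $a\sim\pi^*(\cdot|s)$. The mean reward is $J(\pi^*)$. By (2.1), the last term becomes $\mathbb E_{\nu^*}\Phi(\mathbf V)-(1-\gamma)\mathbb E_\rho\Phi(\mathbf V)$. Since $\mathbb E_\rho\Phi(\mathbf V)\le\sum_kJ(\pi_k)$, rearranging proves the lemma. ∎

*Proof of Lemma 5.2.* Suppose that $p'\propto pe^{\phi}$ and $\max\phi-\min\phi\le\log2$. Then $p'/p\in[1/2,2]$. Since $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$, every $X$ satisfies
$$\tfrac12\operatorname{Var}_pX\le\operatorname{Var}_{p'}X\le2\operatorname{Var}_pX.\tag{A.1}$$
The second derivative of $t\mapsto\log\mathbb E_pe^{tX}$ is the variance of $X$ under the tilted distribution. If $\max X-\min X\le3$, Taylor's theorem and (A.1) therefore give
$$\tfrac\eta4\operatorname{Var}_pX\le\eta^{-1}\log\mathbb E_pe^{\eta X}-\mathbb E_pX\le\eta\operatorname{Var}_pX.\tag{A.2}$$

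Put $\Delta_k=q_k-q_{k-1}$ and $d_k=\Delta_k-\lambda\Delta_k^2$, so that $f_{k+1}=f_k+q_{k-1}+d_k$. Define
$$m_k=\mathbb E_{\pi_k}\Delta_k,\qquad\sigma_k^2=\operatorname{Var}_{\pi_k}\Delta_k,\qquad\tau_k^2=\operatorname{Var}_{\pi_k}q_{k-1}.$$
On $[-1,1]$, the map $x\mapsto x-\lambda x^2$ is increasing and $(1+2\lambda)$-Lipschitz. Thus $d_k$ takes values in an interval of length $2$, and $\operatorname{Var}_{\pi_k}d_k\le2\sigma_k^2$.

**One-Step Analysis.** Let $Z_k=\eta^{-1}\log\sum_ae^{\eta f_k(a)}$. By the definition of $\pi_k$ and (A.2),
$$\begin{aligned}Z_{k+1}-Z_k&=\eta^{-1}\log\mathbb E_{\pi_k}e^{\eta d_k}-\eta^{-1}\log\mathbb E_{\pi_k}e^{-\eta q_{k-1}}\\&\le\mathbb E_{\pi_k}[q_k-\lambda\Delta_k^2]+2\eta\sigma_k^2-\tfrac\eta4\tau_k^2\\&=v_k-\lambda m_k^2-(\lambda-2\eta)\sigma_k^2-\tfrac\eta4\tau_k^2.\end{aligned}\tag{A.3}$$

**Variation of the Payoff.** Put $c_0=0$ and $c_k=\langle\pi_{k+1}-\pi_k,q_k\rangle$ for $1\le k<K$. Then $v_k-v_{k-1}=m_k+c_{k-1}$. Both $m_k$ and $v_k-v_{k-1}$ lie in $[-1,1]$, so
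$$-m_k^2\le-(v_k-v_{k-1})^2+2|c_{k-1}|.\tag{A.4}$$
The path $p_t\propto\pi_ke^{t\eta(q_k+d_k)}$, $t\in[0,1]$, joins $\pi_k$ to $\pi_{k+1}$. Differentiating along it gives
$$c_k=\eta\int_0^1\operatorname{Cov}_{p_t}(q_k,\,q_k+d_k)\,dt.$$
Under $\pi_k$, the standard deviations of $q_k$ and $q_k+d_k$ are at most $\sigma_k+\tau_k$ and $3\sigma_k+\tau_k$. By Cauchy–Schwarz and (A.1),
$$|c_k|\le2\eta(\sigma_k+\tau_k)(3\sigma_k+\tau_k)\le2\eta(7\sigma_k^2+2\tau_k^2).\tag{A.5}$$

Summing (A.3) and applying (A.4) and (A.5) yields
$$Z_{K+1}-Z_1\le\Phi(v)+\sum_k\Big[(2\eta+28\lambda\eta-\lambda)\sigma_k^2+\big(8\lambda-\tfrac14\big)\eta\tau_k^2\Big].$$
The two coefficients equal $-1/400$ and $0$. Finally, $Z_1=100\log|\mathcal A|$ and $Z_{K+1}\ge f_{K+1}(a)=\Phi(q_1(a),\dots,q_K(a))$. ∎

## B Supplementary Lemmas for the Lower Bounds

### B.1 Hiding States

A *template* consists of:

- a finite MDP with state space $\mathcal U$;
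- a policy $\pi^*$ and a stationary distribution $\nu$ of $\pi^*$, with support $\mathcal G$;
- maps $\psi_0,\dots,\psi_K$ on $\mathcal U$, called *views*, such that $\psi_k$ is a function of $\psi_{k+1}$ and the reward is a function of $\psi_0$.

A policy is *$k$-blind* if it depends on the state only through $\psi_k$. When a template uses fewer than $|\mathcal A|$ actions, the remaining actions are copies of a fixed one. This affects neither hypothesis below.

**Lemma B.1 (Lifting).** Suppose that a template satisfies the following for some $\Gamma\in(0,1]$.

- **(H1)** Every $K$-blind policy $x$ has $\mathbb E_\nu[V^{\pi^*}-V^x]\ge\Gamma$.
- **(H2)** For each $k<K$ and each $k$-blind $x$, there is a function $q_{k,x}:\mathcal U\times\mathcal A\to[0,1]$, continuous in $x$, that depends on the state only through $\psi_{k+1}$ and is within $\delta/2$ of $Q^x$ on $\mathcal G\times\mathcal A$.

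Then every algorithm has expected error at least $\Gamma/2$ on some instance with uniform $\rho$, with $\nu^*\le3\rho$, and with a value critic that is $\delta$-accurate under both distributions. If $\pi^*$ is optimal in the template, the comparator is optimal in this instance. If the approximation in (H2) holds only up to a state-dependent baseline, the conclusion holds for advantage critics.

*Proof.* **The Instance.** Let $\gamma'=(1+\gamma)/2$ and $\beta=\min\{\delta/4,\Gamma/8\}$. With $\omega_0$ uniform on $\mathcal U$, set
$$\omega=(1-\beta)\nu+\beta(1-\gamma')\sum_{t\ge0}(\gamma')^t\omega_0(P^*)^t.$$
This distribution has full support and satisfies $\omega P^*\le\omega/\gamma'$. The occupancy of $\pi^*$ started from $\omega$ is therefore at most $(1-\gamma)\sum_t(\gamma/\gamma')^t\omega=(1+\gamma)\omega$.

Let $\mathcal S=[n]$ and draw independent labels $u_s\sim\omega$. State $s$ inherits the reward and comparator action of $u_s$. A transition draws the next label from the template and then draws a uniform state with that label.

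The empirical label distribution tends to $\omega$ as $n\to\infty$. Hence, with probability tending to one, all labels occur and $\nu^*\le3\rho$. Call this event $E$. For a policy $\pi$ on $\mathcal S$, let $\bar\pi(\cdot|u)$ be its average over the states labeled $u$. On $E$,
$$Q^\pi(s,a)=Q^{\bar\pi}(u_s,a),\qquad J(\pi)=\frac1n\sum_sV^{\bar\pi}(u_s).\tag{B.1}$$
The optimal value function of the template also solves the lifted Bellman optimality equation, so optimality of $\pi^*$ is preserved.

**An Ideal Interaction.** Given the query $\pi$ at call $k+1$, define $x_k(\cdot|u)$ by averaging $\pi$ over the set $\{s:\psi_k(u_s)=\psi_k(u)\}$, using the uniform action distribution if this set is empty. The policy $x_k$ is $k$-blind. Answer with $q_{k,x_k}(u_s,a)$. Define $x_K$ in the same way from the output policy.

By induction, query $k+1$ is determined by the algorithm's random seed and $(\psi_k(u_s))_s$. The same holds for the output when $k=K$. Condition on these variables. The labels remain independent, and states with the same view have the same label distribution.

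Fix $u$. Let $S$ be the set of states with view $\psi_k(u)$, and let $p>0$ be their conditional probability of having label $u$. The averages over $S$ of $\mathbb 1\{u_s=u\}\pi(a|s)$ and $\mathbb 1\{u_s=u\}$ have means $p\,x_k(a|u)$ and $p$. Both have variance at most $1/|S|$, and $|S|\to\infty$ in probability. Their ratio is $\bar\pi(a|u)$. Thus $\bar\pi-x_k\to0$ in probability for each $k\le K$.

**Accuracy and Error.** Values in the template are uniformly continuous in the policy. By (B.1) and (H2), with probability tending to one, all answers have error at most $\delta/2+o(1)$ at states labeled in $\mathcal G$. The other states have $\rho$-mass at most $\beta+o(1)$. Their $\nu^*$-mass is no larger, because $\pi^*$ never leaves $\mathcal G$. Thus all answers are $\delta$-accurate under both distributions with probability tending to one.

The actual critic gives the ideal answer when that answer is accurate under both distributions, and gives $Q^\pi$ otherwise. It is always valid, and it reproduces the ideal interaction with probability tending to one. By (H1) and (B.1), the expected error given $E$ is at least $(1-\beta)\Gamma-\beta-o(1)$. This exceeds $\Gamma/2$ for large $n$, so some labeling in $E$ gives the required instance. For advantage critics, the same argument applies with errors measured up to baselines. ∎

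### B.2 Computing with Uncovered States

Let $\mathcal T$ be a finite set of *types*, each with a *correct action* $z(t)$. A *profile* $x$ assigns an action distribution $x(\cdot|t)$ to each type. A *$D$-probe program* is a finite randomized procedure that names $D$ types in sequence. For each named type $t'$, it receives a fresh draw from $x(\cdot|t')$. It then outputs a number in $[-1,1]$.

For each $t$ and each $a\ne z(t)$, fix such a program and denote its mean output by $F_x(t,a)$. Set $F_x(t,z(t))=0$. Let $\bar F_x$ be the mean of $F_x(t,a)$ for uniform $t$ and $a\sim x(\cdot|t)$. Given $\kappa>0$, put
$$c=\frac{\gamma^D}{2(1+H\kappa)},\qquad\Gamma_0=\gamma cH\kappa\ge\frac{\gamma^{D+1}}4\min\{1,H\kappa\}.\tag{B.2}$$

We build an MDP from these programs.

- The set $\mathcal G$ has one state of each type, and $\nu$ is uniform on it.
- At these states the correct action, which $\pi^*$ takes, leads to a fresh draw from $\nu$. Any other action starts the corresponding program.
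- Each probe is a state that records the program's history. Its type is the type being probed, and the action taken there is the answer to the probe.
- An output $Y$ leads to an absorbing state with reward $1/2-\gamma^{-D}(\Gamma_0+cY)$. All other rewards equal $1/2$.

The rewards lie in $[0,1]$ because $\Gamma_0+c\le\gamma^D/2$.

**Lemma B.2 (Values).** Suppose that a policy follows the profile $x$ at every typed state. Let $\varepsilon_x=\gamma cH|\bar F_x-\kappa|$ and $L=\mathbb E_\nu[V^{\pi^*}-V^x]$. Then $|L-\Gamma_0|\le\varepsilon_x$, and on $\mathcal G$,
$$\big|Q^x(t,a)-\big(\tfrac12-\gamma\Gamma_0-\gamma cF_x(t,a)\big)\big|\le\varepsilon_x.$$

*Proof.* On $\mathcal G$ we have $V^{\pi^*}=1/2$. The correct action has value $1/2-\gamma L$, and any other action has value $1/2-\gamma(\Gamma_0+cF_x(t,a))$. Let $p$ be the mean probability of an incorrect action. Then $L=\gamma(1-p)L+\gamma p\Gamma_0+\gamma c\bar F_x$, which rearranges to
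$$(1-\gamma+\gamma p)(L-\Gamma_0)=\gamma c(\bar F_x-\kappa).$$
Both claims follow. ∎

In both applications, the types are pairs $(g,e)\in[m]\times\{\pm1\}^b$, where
$$m=\lfloor K/b\rfloor+1\le2\max\{1,K/b\}.$$
Bit $j$ of group $g$ has *rank* $(g-1)b+j$, so the last bit has rank greater than $K$. At a typed state, the view $\psi_k$ shows only $g$ and the bits of $e$ of rank at most $k$. In particular, it does not distinguish $\mathcal G$ from the probe states. Absorbing states are fully visible.

We will use the following telescoping identity, valid whenever $B_0=1$ and $B_{m+1}=0$:
$$\sum_{g=1}^m(B_{g-1}-B_{g+1})(1-B_g)=1-B_m.\tag{B.3}$$

## C Proof of Theorem 4.2

The upper bound follows from Theorem 4.1 and the fact that values lie in $[0,1]$. It suffices to prove the two terms of the lower bound separately.

**The Optimization Term.** Let $b=\lfloor\log_2|\mathcal A|\rfloor$. Use the actions $\{\pm1\}^b$ and set $z(g,e)=e$. For uniform $e$ and $a\sim x(\cdot|g,e)$, define
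$$\alpha_{g,j}=\mathbb P(a_i=e_i\text{ for all }i\le j),\qquad p_{g,j}=\alpha_{g,j-1}-\alpha_{g,j},\qquad y_{g,j}=\alpha_{g,j}-p_{g,j},$$
with $\alpha_{g,0}=y_{g,0}=1$ and $p_{g,0}=0$. Thus $p_{g,j}$ is the probability that the first mismatch is at position $j$. For $j\ge1$,
$$y_{g,j}=\mathbb E\big[\mathbb 1\{a_i=e_i\text{ for all }i<j\}\,a_je_j\big].\tag{C.1}$$
If $x$ is $k$-blind and $(g,j)$ has rank above $k$, then $e_j$ is independent of $a$ and the earlier bits, so $y_{g,j}=0$.

For $g\in[m]$, put $B_g=y_{g,b}^2$ and
$$w_{g,j}=2(y_{g,j-1}+y_{g,j})-\mathbb 1\{j<b\}(y_{g,j}+y_{g,j+1}).$$
If the first mismatch between $a$ and $e$ is at position $j$, set
$$F_x((g,e),a)=\tfrac18(B_{g-1}-B_{g+1})\,w_{g,j}.$$
By (C.1), one probe gives an unbiased estimate of $w_{g,j}$ in $[-4,4]$. Two probes give an unbiased estimate of any $B_g$ in $[-1,1]$. Combining independent estimates, with dummy probes at the boundary groups, realizes $F_x$ with $D=5$.

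We now compute $\bar F_x$. Since $y_{g,j-1}-y_{g,j}=2p_{g,j}-p_{g,j-1}$,
$$\sum_jp_{g,j}w_{g,j}=\sum_j(2p_{g,j}-p_{g,j-1})(y_{g,j-1}+y_{g,j})=\sum_j(y_{g,j-1}^2-y_{g,j}^2)=1-B_g.$$
By (B.3), $\bar F_x=(1-B_m)/(8m)$. Every $K$-blind policy has $B_m=0$. Choosing $\kappa=1/(8m)$ therefore gives $\varepsilon_x=0$, and Lemma B.2 yields (H1) with $\Gamma=\Gamma_0$.

For (H2), let $x$ be $k$-blind and let $(g,j)$ have rank at least $k+2$. If $j\ge2$, then $w_{g,j}=0$. If $j=1$, then $g\ge2$ and $B_{g-1}=B_{g+1}=0$. Thus $F_x((g,e),a)$ vanishes unless the first mismatch has rank at most $k+1$. It follows that $F_x$ depends on the type only through $\psi_{k+1}$. Take $q_{k,x}=1/2-\gamma\Gamma_0-\gamma cF_x$ at all typed states and $q_{k,x}=1/2$ at absorbing states. This function lies in $[0,1]$ and equals $Q^x$ on $\mathcal G$.

Lemma B.1, (B.2), and $\gamma\ge1/2$ now give
$$\mathfrak R_{\rm val}(K,\delta)\gtrsim\min\{1,H/m\}\gtrsim\min\{1,H\log|\mathcal A|/K\}.$$

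**The Error Floor.** We first record an elementary bound. If $L=\gamma^d(\theta+(1-\theta)L)$ for an integer $d\ge1$ with $\gamma^d\ge1/2$ and some $\theta\in[0,1]$, then
$$L\ge\frac{\theta/2}{d/H+\theta}\ge\frac14\min\{1,H\theta/d\}.\tag{C.2}$$

Take two states $z\in\{\pm1\}$ with reward $1$ and an absorbing failure state with reward $0$. Let $\nu$ be uniform on the first two. At state $z$, action $z$ leads to $\nu$, and $\pi^*$ takes this action. Action $-z$ leads to failure with probability $\delta/2$ and to $\nu$ otherwise. Every view shows only whether the state is the failure state.

For a blind policy $x$, the loss $L=1-\mathbb E_\nu V^x$ satisfies the recursion above with $d=1$ and $\theta=\delta/4$. The constant $1-\gamma L$ is within $\delta/2$ of all action values on $\mathcal G$. Lemma B.1 and (C.2) give $\mathfrak R_{\rm val}(K,\delta)\gtrsim\min\{1,H\delta\}$. ∎

## D Proof of Theorem 4.3

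Let $m=K+1$ and $D=\lceil8\log(2/\delta)\rceil$. Then $D+1\le11\log(2/\delta)\le H/2$, so $\gamma^{D+1}\ge1/2$.

The template has decision states $(g,z)\in[m]\times\{\pm1\}$. All rewards equal $1$, except for reward $0$ at an absorbing failure state. The two actions at $(g,z)$ behave as follows.

- The correct action $z$ leads through $D$ waiting states and then to a uniform decision state.
- The incorrect action leads through $D$ probe states of types $(g-1,z')$, each with a fresh uniform $z'$. If at most $D/4$ of the answers are incorrect, the process fails. Otherwise it moves to a uniform decision state. For $g=1$, the process makes $D$ dummy probes and always fails.

At decision and probe states, $\psi_k$ shows the group, and also shows the sign if the group is at most $k$. The other states are fully visible.

Taking the correct action at all decision states gives value $1$ there, so this rule extends to an optimal policy $\pi^*$. Let $\nu$ be its stationary distribution on the decision and waiting states.

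For a blind policy, let $\alpha_g$ be the mean probability of the correct action in group $g$. Let $h_g$ be the probability of failure in the test that follows an incorrect action in group $g$. Let $L$ be the mean loss over decision states. The two action values at $(g,z)$ are
$$1-\gamma^{D+1}L\qquad\text{and}\qquad1-\gamma^{D+1}\big(h_g+(1-h_g)L\big).\tag{D.1}$$

If the policy is $k$-blind and $g\ge k+2$, then $\alpha_{g-1}=1/2$. Hoeffding's inequality gives $h_g\le e^{-D/8}\le\delta/2$. Replace these $h_g$ by zero in (D.1), report the resulting values at both decision and probe states, and report exact values elsewhere. This proves (H2).

For a $K$-blind policy, $\alpha_m=1/2$. Let $g$ be the first group with $\alpha_g<7/8$. If $g=1$, then $h_g=1$. Otherwise the expected number of incorrect answers is at most $D/8$, and Markov's inequality gives $h_g\ge1/2$. Hence
$$\theta:=\frac1m\sum_g(1-\alpha_g)h_g\ge\frac1{16m}.$$
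Averaging (D.1) gives $L=\gamma^{D+1}(\theta+(1-\theta)L)$. The loss at each waiting state is at least $L/2$. By (C.2), (H1) holds with
$$\Gamma=\frac18\min\Big\{1,\frac{H}{16m(D+1)}\Big\}.$$
Lemma B.1 completes the proof. ∎

## E Proof of Theorem 4.4

### E.1 Lower Bound

Every value critic is an advantage critic, so Theorem 4.2 supplies the term $H\delta$. Put $\Lambda=\log(HK/\delta)$ and $N=\lfloor H/16\rfloor$. If $N<1536\Lambda$, then $H\lesssim\Lambda$, and Theorem 4.2 supplies the other term too. Otherwise let $b$ be the largest odd integer at most $N/(1536\Lambda)$, so that $b\asymp H/\Lambda$.

Use the types and views of Appendix B.2, with actions $\{\pm1\}$. The correct action is the majority $z(e)=\operatorname{sign}(S)$, where $S=\sum_je_j$. Since $\mathbb ES^2=b$ and $\mathbb ES^4\le3b^2$, Hölder's inequality gives
$$\zeta:=\mathbb E[e_jz(e)]=\mathbb E|S|/b\ge(3b)^{-1/2}.$$
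In particular, $N\zeta^2\ge512\Lambda$. Set $\xi=e^{-4\Lambda}$ and $\ell=\lfloor N\zeta/8\rfloor$. Then $e^{-N\zeta^2/128}\le\xi$ and $\ell\ge N\zeta/16\ge1$.

For uniform $e$ and $a\sim x(\cdot|g,e)$, put $y_{g,j}=\mathbb E[e_ja]$ and $\mu_{g,j}=(\zeta-y_{g,j})/2$. For a $k$-blind profile, $y_{g,j}=0$ at all ranks above $k$.

**Two Subroutines.** Each subroutine makes $N$ probes of group $g$, with a fresh uniform $e$ for each probe.

- $\mathrm{Find}(g)$ forms the empirical means of $e_ja$. It returns the first $j$ whose empirical mean is below $\zeta/4$, or $\perp$ if there is none.
- $\mathrm{Time}(g,j)$ runs a walk from zero with increments $e_j(z(e)-a)/2\in\{-1,0,1\}$. It returns $T/N$, where $T$ is the hitting time of $\ell$, capped at $N$.

Define
$$B_g=\mathbb P(\mathrm{Find}(g)=\perp),\qquad\tau_{g,j}=\mathbb E\,\mathrm{Time}(g,j),\qquad w_{g,j}=\mathbb P(\mathrm{Find}(g)=j)\,\tau_{g,j}.$$

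Suppose that $y_{g,j}\le\zeta/2$. The walk then has drift $\mu_{g,j}\ge\zeta/4$, and by Hoeffding's inequality it misses $\ell$ with probability at most $\xi$. It cannot overshoot $\ell$, so Wald's identity gives $|\mu_{g,j}\tau_{g,j}-\ell/N|\le2\xi$.

If instead $y_{g,j}>\zeta/2$, then Hoeffding's inequality gives $\mathbb P(\mathrm{Find}(g)=j)\le\xi$, while $|\mu_{g,j}\tau_{g,j}-\ell/N|\le2$. Summing over $j$ in both cases,
$$\Big|\sum_j\mu_{g,j}w_{g,j}-\frac\ell N(1-B_g)\Big|\le2b\xi.\tag{E.1}$$

**The Programs.** With $B_0=1$ and $B_{m+1}=0$, set
$$G_x(g,e)=(B_{g-1}-B_{g+1})\sum_jw_{g,j}e_j,\qquad F_x((g,e),a)=G_x(g,e)\,\frac{z(e)-a}2.$$
To realize $F_x$ at $a=-z(e)$, run Find independently on groups $g-1$, $g$, and $g+1$. Let $I_{g\pm1}$ indicate the outcome $\perp$, with $I_0=1$ and $I_{m+1}=0$. If $\mathrm{Find}(g)=j$, output $z(e)e_j(I_{g-1}-I_{g+1})\,\mathrm{Time}(g,j)$. If $\mathrm{Find}(g)=\perp$, output zero. With padding, this takes $D=4N$ probes, and $\gamma^{D+1}\ge1/2$.

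**Verifying (H1).** Let $\kappa=\ell/(Nm)$, which is at least $1/(HK)$. A $K$-blind profile has $y_{m,b}=0$, so $B_m\le\xi$. By (E.1) and (B.3),
$$|\bar F_x-\kappa|\le3b\xi\le\frac{\delta}{H^3K}.$$
Consequently $\varepsilon_x\le\min\{\Gamma_0/2,\ \delta/4\}$. Lemma B.2 gives (H1) with $\Gamma=\Gamma_0/2$.

**Verifying (H2).** Let $x$ be $k$-blind and let $(g,j)$ have rank at least $k+2$. If $j\ge2$, then $y_{g,j-1}=0$ and so $w_{g,j}\le\xi$. If $j=1$, then both $B_{g-1}$ and $B_{g+1}$ lie in $[0,\xi]$.

Deleting these terms from $G_x$ gives a function $G'_x$ of $\psi_{k+1}$, with $|G'_x|\le1$ and $|G'_x-G_x|\le b\xi\le\delta/4$. Take $q_{k,x}=1/2+\gamma c\,G'_x\,a/2$ at typed states and $1/2$ elsewhere. By Lemma B.2, this is within $\delta/2$ of $Q^x$ on $\mathcal G$ after adding the baseline $-\gamma\Gamma_0-\gamma c\,G_x\,z(e)/2$.

Finally, $\kappa\gtrsim1/(m\sqrt b)$ and $b\le H$, so $\Gamma_0\gtrsim\min\{1,H\sqrt b/K\}$. Lemma B.1 proves the lower bound. ∎

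### E.2 Upper Bound

We approximate an implicit mirror step by fixed-point iteration, following Nemirovski (2004) and Piliouras et al. (2022). We clip the corrections so that the iteration settles even at states where the critic is wrong.

**A Contraction.** Suppose that the logits of two softmax policies differ by at most $\theta$ everywhere. Hoeffding's lemma bounds their KL divergence at each state by $\theta^2/2$. By the chain rule and Pinsker's inequality, their laws of $(s_t,a_t)$ from a common initial pair differ by at most $\theta\sqrt t/2$ in total variation. Since $(1-\gamma)\sum_t\gamma^t\sqrt t\le\sqrt H$, their action values differ by at most $\theta\sqrt H/2$.

In this subsection, let $\eta=1/(2\sqrt H)$ and fix an action $a_0$. Given $f$, let $\pi_q\propto e^{\eta(f+q)}$ and define
$$W(q)(s,a)=Q^{\pi_q}(s,a)-Q^{\pi_q}(s,a_0).$$
The map $W$ is $1/2$-Lipschitz in the supremum norm. One critic call gives an estimate $\widehat W$ of $W(q)$. Its error $n(s)=\|\widehat W(s,\cdot)-W(q)(s,\cdot)\|_\infty$ satisfies $n\le2$ and $\mathbb E_{\nu^*}n\le2\delta$.

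**The Algorithm.** Let $I=\lceil\log_4K\rceil$, $T=\lfloor K/(I+1)\rfloor\ge1$, and $f_1=0$. In round $t\le T$, take $f=f_t$ and $q_0=0$.

1. For $i=0,\dots,I-1$, query $\pi_{q_i}$ to obtain $\widehat W_i$. Let $q_{i+1}$ be the entrywise projection of $\widehat W_i$ onto $[q_i-2^{-i},\,q_i+2^{-i}]$.
2. Query $\pi_t=\pi_{q_I}$ to obtain $\widehat W_I$, and set $f_{t+1}=f_t+\widehat W_I$.

Return a uniformly chosen $\pi_t$. This uses at most $K$ calls.

**Inner Loop.** Fix $(s,a)$, write $n_i$ for the error of $\widehat W_i$ at $s$, and let $u_i=(|W(q_i)-q_i|-2^{-i})_+$. This is the distance from $W(q_i)$ to the projection interval, and $u_0=0$. Since $\|q_{i+1}-q_i\|_\infty\le2^{-i}$, the contraction gives the first inequality in
$$u_{i+1}\le|W(q_i)-q_{i+1}|\le\min\big\{\max\{u_i,n_i\},\ u_i+2^{1-i}\big\}.$$
The second holds because $q_{i+1}$ is the projection of a point within $n_i$ of $W(q_i)$ onto an interval of length $2^{1-i}$.

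If $u_{i+1}>u_i$, then $u_{i+1}\le n_i$ and $u_{i+1}-u_i\le2^{1-i}$. In all cases, therefore, $u_{i+1}^2\le u_i^2+4\cdot2^{-i}n_i$. Summing gives $\mathbb E_{\nu^*}\max_au_I^2\le16\delta$. Since $|\widehat W_I-q_I|\le n_I+u_I+2^{-I}$ and $\mathbb E_{\nu^*}n_I^2\le4\delta$,
$$\mathbb E_{\nu^*}\|\widehat W_I(s,\cdot)-q_I(s,\cdot)\|_\infty^2\le60\delta+3/K.\tag{E.2}$$

**Outer Loop.** At each state, let $Z_t=\eta^{-1}\log\sum_ae^{\eta f_t(a)}$. Hoeffding's lemma and Jensen's inequality give
$$Z_{t+1}-Z_t=\eta^{-1}\log\mathbb E_{\pi_t}e^{\eta(\widehat W_I-q_I)}-\eta^{-1}\log\mathbb E_{\pi_t}e^{-\eta q_I}\le\langle\pi_t,\widehat W_I\rangle+\frac\eta2\|\widehat W_I-q_I\|_\infty^2.$$
Sum over $t$, use $Z_{T+1}\ge\langle\pi^*,f_{T+1}\rangle$ and $Z_1=\eta^{-1}\log|\mathcal A|$, and average under $\nu^*$.

The performance difference lemma (Kakade and Langford, 2002) states that $J(\pi^*)-J(\pi_t)=H\,\mathbb E_{\nu^*}\langle Q^{\pi_t},\pi^*-\pi_t\rangle$. Replacing $Q^{\pi_t}$ by $W(q_I)$ leaves the right side unchanged, and replacing $W(q_I)$ by $\widehat W_I$ changes it by at most $4H\delta$. Together with (E.2), this gives
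$$J(\pi^*)-\frac1T\sum_{t=1}^TJ(\pi_t)\le\frac{2H^{3/2}\log|\mathcal A|}T+\frac{\sqrt H}4\Big(60\delta+\frac3K\Big)+4H\delta.$$
Since $T\gtrsim K/\log(2K)$, the upper bound follows. ∎
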